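# Arbitrary Optimal Learning-Rate Sets under μP

Claude

*Autonomous unpublished manuscript*

**Prescribed Minima, Exponentially Many Ties, and Perturbative Selection in Linear Networks**

## Abstract

Feng showed that an infinitely wide linear μP network with two trained matrices has, for nondegenerate data, at most five optimal learning rates after two full-batch gradient steps, and that three can occur. We show that at longer horizons the optimizer set of the same model can approximate any shape. Fix finitely many disjoint compact intervals of positive learning rates, each with nonempty interior. For every sufficiently large horizon $t$, we construct positive-definite data with $t+O(1)$ samples whose limiting training loss has a global minimizer in every interval and nowhere else on $[0,\infty)$. Hence every nonempty compact subset of $[0,\infty)$ is a Hausdorff limit of optimizer sets. The minimum values on the intervals can also be prescribed, up to one increasing affine map, and all prescriptions are realized by arbitrarily small label perturbations of a single dataset. We further prove that the largest number of optimal learning rates for nondegenerate data lies between $3^{t-1}$ and $2\cdot3^{t-1}-1$. The constructions are worst-case examples and use learning rates beyond the stability threshold.

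## 1 Introduction

Under the maximal-update parametrization (μP), the loss after a fixed number of steps has a deterministic infinite-width limit as a function of the learning rate [13]. This supports tuning on a narrow network and reusing the result on a wide one [14]. What such tuning can identify is the set of global minimizers of the limiting loss.

Feng [2] studied this set for a linear network with two trained matrices and two updates. For nondegenerate data it has at most five points, and it is generically a singleton. When the label vector is an eigenvector of the Gram matrix with positive eigenvalue, it has exactly three points. Under a small data perturbation, every new optimizer stays near an old one. Feng asks what happens at longer horizons and which optimizers perturbations can select.

These results leave room for a structure theory in which exceptional optimizers are few, or lie in a few clusters, or have constrained spacing. The stability theorem would then confine the optimal learning rate of nearby data to a small, structured set. We ask whether any such theory holds uniformly in the horizon. How many optimizers can there be? Where can they lie? Which can be selected together?

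**Main contributions.** All results concern the model of [2], trained for $t$ steps.

1. For every $t$, eigenvector data with large labels have at least $3^{t-1}$ optimal learning rates. No nondegenerate data have more than $2\cdot3^{t-1}-1$ (Proposition 4.2 and Theorem 4.3).
2. For any finite family of disjoint intervals and all sufficiently large $t$, we prescribe the minimum of the loss on each interval, up to a common increasing affine map. The loss is larger everywhere outside the intervals. The data are positive definite, with $t+O(1)$ samples (Theorem 6.1).
3. For large $t$, arbitrarily small label perturbations of one dataset produce, to a prescribed accuracy, every nonempty compact subset of a prescribed bounded range as the optimizer set (Corollary 7.1).
4. The prescribed minima persist as local minima at all sufficiently large widths (Corollary 8.1).

## 2 Related work and positioning

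**Learning-rate transfer and optimizer sets.** Hayou [5] proves compact transfer for deep linear μP networks when the limiting minimizer is unique. Rates of transfer are studied in [3, 12], and growing horizons in shallow models in [10, 12]. The closest work is Feng [2], whose state compression, eigenvector family and degree argument we use. Its three tied optimizers are the largest number we know of in the literature on this model.

**Large-step dynamics.** Our scalar recursion is the two-variable system behind the catapult mechanism [8]. Liang and Montúfar [9] prove that gradient descent for scalar factorization has topological entropy at least $\log3$, and they describe the basins of unstable minimizers. Their threefold folding is also the mechanism behind our count $3^{t-1}$. Sohl-Dickstein [11] observes fractal trainability boundaries, and Hofmann [6] shows that the asymptotically best step size can exceed the first stability edge. These works describe the complexity of given training problems. We solve an inverse problem: the data must place the global minimizers in chosen intervals and exclude every other learning rate.

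**Prescribed behavior.** The question is modeled on theorems that prescribe GMRES convergence curves [4] and generalization curves [1]. The constructions there are different from ours.

## 3 Problem setup and why the second matrix matters

The network is $f_n(\mathbf x)=V^\top W_2W_1W_0\mathbf x$. The matrix $W_0\in\mathbb R^{n\times d}$ and the vector $V\in\mathbb R^n$ are frozen. All initial entries are independent centered Gaussians, with variance $d^{-1}$ in $W_0$, $n^{-1}$ in $W_1,W_2\in\mathbb R^{n\times n}$, and $n^{-2}$ in $V$. We train $W_1,W_2$ by simultaneous gradient descent with learning rate $\eta$ on
$$\frac1{2m}\sum_{i=1}^m\big(f_n(\mathbf x_i)-y_i\big)^2.$$

Let $\mathcal L_n^{(t)}(\eta)$ be the loss after $t\ge1$ steps and $\mathcal L_\infty^{(t)}(\eta;K,y)$ its limit, where $K_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle/d$. Every positive-definite $K$ occurs when $d\ge m$. We call the data *nondegenerate* if $Ky\ne0$. The *optimizer set* is
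$$\mathcal A_t(K,y)=\arg\min_{\eta\ge0}\mathcal L_\infty^{(t)}(\eta;K,y).$$

If $W_2$ were also frozen, the limiting residual would be $-(I-\eta K/m)^ty$. For nondegenerate data its squared norm is a nonconstant convex polynomial in $\eta$, so the optimizer would be unique at every horizon. The phenomena below therefore require the second trained matrix.

## 4 Exact multistep learning-rate landscape

### 4.1 Limiting recursion and polynomial geometry

Put $z=\eta/m$. Starting from $f_0=0$, $C_0=K$, $S_0=1$, define $r_s=f_s-y$ and
$$\begin{aligned}
f_{s+1}&=f_s-zC_sr_s-zS_sKr_s+z^2(f_s^\top r_s)Kr_s,\\
C_{s+1}&=C_s-z\big(f_s(Kr_s)^\top+Kr_sf_s^\top\big)+z^2S_sKr_s(Kr_s)^\top,\\
S_{s+1}&=S_s-2zf_s^\top r_s+z^2r_s^\top C_sr_s.
\end{aligned}\tag{1}$$

**Proposition 4.1 (Limiting loss).** *For fixed $t$ and data, almost surely, $\mathcal L_n^{(t)}\to\mathcal L_\infty^{(t)}=\|r_t\|^2/(2m)$ uniformly on compact sets.*

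**Proposition 4.2 (Degree bound).** *If $Ky\neq0$, then $r_t$ has exact degree $D_t=2\cdot3^{t-1}-1$ in $z$. The set $\mathcal A_t(K,y)$ is a nonempty subset of $(0,\infty)$ with at most $D_t$ points.*

Both statements extend the two-step arguments of [2]; see Appendix A.1. The recursion is equivariant under orthogonal changes of sample coordinates, and
$$\mathcal L_\infty^{(t)}(\eta;cK,\sqrt c\,y)=c\,\mathcal L_\infty^{(t)}(c\eta;K,y)\qquad(c>0).\tag{2}$$

### 4.2 Exponentially many ties

Eigenvector data with positive eigenvalue thus reduce to the scalar problem $K=1$, $y=y_0>0$, in which $C_s=S_s$. For this problem set
$$\zeta=2z,\qquad a=zy_0,\qquad\rho_s=zr_s,\qquad\varphi_s=\rho_s+a,\qquad B_s=2zS_s\ge0.$$
Then $\rho_0=-a$, $B_0=\zeta$, and
$$\rho_{s+1}=\kappa_s\rho_s,\qquad\kappa_s=1-B_s+\rho_s\varphi_s,\qquad B_{s+1}=B_s(1+\rho_s^2)-4\rho_s\varphi_s.\tag{3}$$
We call $\zeta>0$ *interpolating* if $\rho_t=0$, and write $Z$ for the finite set of these values.

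**Theorem 4.3 (Exponential nonuniqueness).** *If $Ky=\lambda y$ with $\lambda>0$ and $\|y\|^2/\lambda\ge81^t$, then $\mathcal A_t(K,y)$ has at least $3^{t-1}$ points.*

*Proof sketch.* The value $\rho_s=1$ forces all later residuals to be negative, and $\rho_s=-1$ forces them to be positive. Each sign change therefore produces three at the next step. See Appendix A.2. □

At $t=2$, the two bounds are Feng's three and five.

### 4.3 Selection by small labels

Now add samples with small labels:
$$K=\operatorname{diag}(1,\lambda_1,\dots,\lambda_{m-1}),\qquad y=(y_0,\delta\sqrt{w_1},\dots,\delta\sqrt{w_{m-1}}),\tag{4}$$
where $\lambda_i>0$ and $w_i\geq0$. Along the scalar orbit (3), define polynomials $p_s=p_s(\lambda;\zeta)$ and $e_s$ by $p_0=-1$, $e_0=0$, and
$$\begin{aligned}
p_{s+1}&=p_s-\rho_se_s-\lambda\alpha_sp_s,&\alpha_s&=(\zeta+B_s)/2-\rho_s\varphi_s,\\
e_{s+1}&=e_s-\rho_s(p_s+1)-\lambda\beta_sp_s,&\beta_s&=\varphi_s-\rho_sB_s/2.
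\end{aligned}\tag{5}$$
As a polynomial in $\lambda$, $p_s$ has degree at most $s$ and constant term $-1$.

**Lemma 4.4 (Selection rule).** *Fix $t$, $y_0$ and the $\lambda_i$. For the data (4) and every closed $D\subset[0,\infty)$,*
$$\lim_{\delta\to0}\ \delta^{-2}\inf_{\zeta\in D}\|r_t\|^2=\min_{\zeta\in Z\cap D}\sum_iw_i\,p_t(\lambda_i;\zeta)^2,$$
*uniformly for $w$ in compact sets. An empty minimum is $+\infty$.*

*Proof sketch.* Recursion (5) is the linearization of (1) in the new labels. See Appendix A.3. □

## 5 Classification of interpolating learning rates

To use the selection rule globally, we must control $p_t$ at every point of $Z$. From now on, set
$$N=e^{\sqrt t},\qquad y_0=N^{-3t/4},\qquad\xi(\zeta)=(\zeta/N)^4,\qquad P_\zeta(\mu)=-p_t(2\mu/N^4;\zeta).\tag{6}$$
In this section $t$ is sufficiently large. Asymptotic notation refers to $t\to\infty$ and is uniform in $\zeta$ and the time indices. Every fixed power of $t$ is $N^{o(1)}$.

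**Lemma 5.1 (Idle steps and jumps).** *Suppose $\zeta\ge N^{2/3}$ and $\rho_v^2\le2B_v$ for some $1\le v\le t$. Then $a\le1$, $B_s\ge\zeta/2$ for $s\le t$, and each step $s<v$ has one of two types:*

- *idle: $\rho_s=O(B_s^{-1/2})$, $\kappa_s=-B_s+O(1)$ and $B_{s+1}=B_s+O(1)$;*
- *jump: $\rho_s^2=B_s+O(B_s^{1/2})$ and $B_{s+1}=B_s^2\big(1+O(B_s^{-1/2})\big)$.*

*Proof sketch.* Any other step enters an invariant region of divergence. See Appendix A.4. □

**Proposition 5.2 (All competitors).** *Let $\zeta\in Z$ satisfy $|P_\zeta'(0)|\le t^4$. Then one of the following holds uniformly for $0\le\mu\le t^3$.*

*(A) $P_\zeta(\mu)=1-\mu x+o(1)$ for some real $x$.*

*(B) $P_\zeta(\mu)=(1+o(1))(1-\mu x)^j$ for some $x>0$ and integer $1\le j\le t$. If also $x\ge1/t$ and $j\le t/2$, then $x=(1+o(1))\xi(\zeta)$.*

*Proof sketch.* The exponent $j$ counts the steps after the last jump. If the final step is itself a jump, the polynomial is asymptotically affine. See Appendix A.5. □

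**Proposition 5.3 (Realization).** *Fix $\xi_*>0$ and an integer $j\ge1$. For all large $t$ there is $\zeta_t\in Z$ such that $\xi(\zeta_t)\to\xi_*$ and*
$$P_{\zeta_t}(\mu)=(1+o(1))(1-\mu x_t)^j$$
*uniformly for $0\le\mu\le t^3$, where $x_t\to\xi_*$.*

*Proof sketch.* The intermediate value theorem gives an orbit with exactly two jumps, the second at any chosen distance from the end. See Appendix A.6. □

The added samples learn almost nothing until the second jump. A very small change of learning rate sets how many steps they have afterwards. One scalar learning rate thus controls two effective parameters, a step size $x$ and a duration $j$.

## 6 Prescribed optimizer sets

**Theorem 6.1 (Prescribed locations and depths).** *Let $I_1,\dots,I_k\subset(0,\infty)$ be pairwise disjoint compact intervals with nonempty interiors. There are integers $t_0,m_0$, depending only on these intervals, such that for every $t\ge t_0$ there are a diagonal $K\succ0$ of size $m=t+m_0$ and an eigenvector $y^\circ$ of $K$ with the following property.*

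*For every $g\in\mathbb R^k$, every neighborhood of $y^\circ$ contains a label vector $y$ for which, with some $c_0\in\mathbb R$ and $c_1>0$,*
$$\min_{\eta\in I_i}\mathcal L_\infty^{(t)}(\eta;K,y)=c_0+c_1g_i\qquad(1\le i\le k),\tag{7}$$
$$\inf\Big\{\mathcal L_\infty^{(t)}(\eta;K,y):\ \eta\ge0,\ \eta\notin\textstyle\bigcup_i\operatorname{int}I_i\Big\}>c_0+c_1\max_ig_i.\tag{8}$$
*In particular, for $g=0$ the set $\mathcal A_t(K,y)$ meets every $I_i$ and is contained in their union.*

The remaining ingredient is the analogous statement for the two effective parameters.

**Lemma 6.2 (Spectral design).** *Let $0<\xi_1<\dots<\xi_k$ have prescribed disjoint neighborhoods. There exist compact intervals $U_i$ in these neighborhoods with $\xi_i\in\operatorname{int}U_i$, integers $1\le j_i\le J$, numbers $\Lambda,\varepsilon>0$, and a finite sum*
$$\Phi_\sigma(x,j)=\sum_{l=1}^{m_1}w_l(\sigma)(1-\mu_lx)^{2j},\qquad\sigma\in[0,1]^k,$$
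*with the following properties. The nodes $\mu_l$ are positive. The weights are continuous and nonnegative, and $w_1$ is a positive constant. Moreover:*

*(a) $\Phi_\sigma(x,1)\ge\Lambda+\varepsilon$ for all real $x$;*

*(b) $\Phi_\sigma(x,j)\ge\Lambda+\varepsilon$ if $x\in[0,\infty)\setminus\bigcup_i\operatorname{int}U_i$ and $1\le j\le J$;*

*(c) $\Phi_\sigma(x,j)\ge\Lambda+\varepsilon$ if $\sigma_i=1$, $x\in U_i$ and $1\le j\le J$;*

*(d) $\Phi_\sigma(\xi_i,j_i)\le\Lambda-\varepsilon$ if $\sigma_i=0$.*

*Proof sketch.* Small nodes reward a large product $jx$. At fixed $jx$, an unstable node is most costly at one particular step size. It can therefore exclude a short interval without affecting the other targets. See Appendix A.7. □

*Proof sketch of Theorem 6.1.* Use the nodes of Lemma 6.2 as eigenvalues. Add $t+1$ nodes that enforce the hypothesis of Proposition 5.2, and one that enforces $j\le J$. Lemma 4.4 transfers (a)–(d) to the loss. The Poincaré–Miranda theorem then gives the exact equalities (7). See Appendix A.8. □

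## 7 Perturbative selection

Feng's stability theorem [2, Theorem 7.1] places perturbed two-step optimizers near the original optimizer set. At long horizons, an inclusion of this kind can leave the perturbed set essentially unconstrained. Write $d_H$ for Hausdorff distance.

**Corollary 7.1 (All compact sets near one dataset).** *Fix $R,\epsilon>0$. For every sufficiently large $t$ there are $K\succ0$ and an eigenvector $y^\circ$ such that, for every nonempty compact $E\subset[0,R]$, label vectors $y$ arbitrarily close to $y^\circ$ satisfy*
$$d_H\big(\mathcal A_t(K,y),E\big)\le\epsilon.$$

*Proof.* Choose finitely many short disjoint intervals $I_i\subset(0,\infty)$ so that the $\epsilon$-neighborhood of each point of $[0,R]$ contains one of them. Apply Theorem 6.1 with $g_i=0$ if $I_i$ lies in the $\epsilon$-neighborhood of $E$, and $g_i=1$ otherwise. □

Thus the Hausdorff closure of the family of nondegenerate optimizer sets, over all horizons and sample sizes, consists of all nonempty compact subsets of $[0,\infty)$.

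## 8 Consequences for learning-rate transfer

**Corollary 8.1 (Finite-width persistence).** *Fix $t$ and data satisfying (7)–(8), and a compact interval $I\subset[0,\infty)$ containing every $I_i$. Almost surely, for all large $n$, the interior of each $I_i$ contains a local minimizer of $\mathcal L_n^{(t)}$ with value $c_0+c_1g_i+o(1)$. Every minimizer over $I$ lies in an interval $I_i$ with $g_i=\min_lg_l$.*

*Proof.* Proposition 4.1 gives uniform convergence on $I$. This preserves the strict gap (8) and the gaps between distinct values in (7). □

Taking $g$ with a single smallest entry shows that arbitrarily close label vectors, on the same inputs, can send the tuned learning rate of wide networks to any one of the chosen intervals.

## 9 Discussion and limitations

The number of tied optimizers grows exponentially with the horizon, and the degree bound is sharp within a factor of two. No bound on the number of optimizer clusters, and no closed condition on their arrangement, holds at all horizons. This is compatible with generic uniqueness, since our exact ties are obtained by tuning the labels.

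**Limitations.** The horizon and sample size in Theorem 6.1 depend on the intervals, and we give no explicit bound on $t_0$. The data are ill-conditioned, the labels and the factor $c_1$ are very small, and the selected scalar orbits land on unstable minimizers. The width needed in Corollary 8.1 may therefore be very large. We prescribe arbitrarily short intervals, but not the exact positions or the number of minimizers within each interval.

**Future directions.** We do not determine the exact maximum of $|\mathcal A_t|$, even for $t=2$. It is also natural to ask which optimizer sets occur with a bounded number of samples, or among learning rates for which training is stable.

## A Proofs of the main results

### A.1 Proofs of Propositions 4.1 and 4.2

Put $U=W_0[\mathbf x_1,\dots,\mathbf x_m]$, $A_s=W_1^{(s)}U$, $q_s=n(W_2^{(s)})^\top V$, $K_n=U^\top U/n$ and $\nu_n=n\|V\|^2$. By [2, Proposition 4.1], the residual is $r=A_s^\top q_s/n-y$, and
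$$A_{s+1}=A_s-zq_sr^\top K_n,\qquad q_{s+1}=q_s-z\nu_nA_sr.$$
These identities are stated there for $s=0,1$. They come from differentiating the loss at arbitrary weights, so they hold for every $s$.

The quantities $A_s^\top q_s/n$, $A_s^\top A_s/n$ and $\|q_s\|^2/n$ therefore satisfy a closed polynomial recursion, which is (1) when $K_n=K$ and $\nu_n=1$. Almost surely, their initial values tend to $0,K,1$, while $K_n\to K$ and $\nu_n\to1$ [2, equation (32)]. The loss has bounded degree in $z$, and its coefficients are polynomials in these five quantities. This proves Proposition 4.1.

We claim that, for $s\ge1$, $\deg f_s=D_s$ and $\deg C_s,\deg S_s\le D_s+1$. This holds for $s=1$, with leading coefficient $v_1=2Ky$. In (1), the last term of $f_{s+1}$ has degree $3D_s+2=D_{s+1}$ and leading coefficient $v_{s+1}=\|v_s\|^2Kv_s$. This is nonzero because $v_s$ is a nonzero vector in the range of $K$. The other terms have degree at most $2D_s+2$. The updates of $C_s,S_s$ have degree at most $3D_s+3$, which proves the claim.

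The loss is thus coercive of degree $2D_t$. Since $f_t=2tzKy+O(z^2)$, its derivative at zero is negative. Each global minimizer is therefore positive and is a multiple root of the loss minus its minimum. There are at most $D_t$ such roots. □

### A.2 Proof of Theorem 4.3

It suffices to find $3^{t-1}$ positive zeros of $\rho_t$ when $y_0\ge9^t$. Put $u_s^\pm=B_s/2\pm\varphi_s$. By (3),
$$u_0^\pm=z,\qquad u_{s+1}^\pm=(1\mp\rho_s)^2u_s^\pm,\qquad\varphi_s=(u_s^+-u_s^-)/2.$$
Consider only $z\ge2/y_0$, so that $a\ge2$. Call $z$ *$s$-negative* if $\rho_l\le-1$ for all $s\le l\le t$, and *$s$-positive* if $\rho_l\ge1$ for all those $l$.

The point $z=2/y_0$ is $1$-negative. Indeed, if $\rho_l\in[-2,-1]$ for $l<s\le t$, then $0\le u_s^-\le z\le u_s^+\le9^sz$. Hence $0\le\varphi_s\le1$ and $\rho_s\in[-2,-1]$. Every sufficiently large $z$ is $1$-positive, because the leading coefficients in A.1 are positive.

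Let $s<t$. If $\rho_s=1$, then $u_l^+=0$ and $\rho_l\le-a$ for all $l>s$, so $z$ is $(s+1)$-negative. If $\rho_s=-1$, then $u_l^-=0$ for $l>s$, and $\varphi_{s+1}=2u_s^+\ge4(a-1)$. Thus $\rho_{s+1}\ge2$. The identity $\varphi_{l+1}=(1-\rho_l)^2\varphi_l$ keeps $\rho_l\ge2$ afterwards, so $z$ is $(s+1)$-positive.

Moving from an $s$-negative point to an $s$-positive point, we meet $\rho_s=-1$ and later $\rho_s=1$. These four points are alternately $(s+1)$-negative and $(s+1)$-positive. By induction, $\rho_t$ has at least $3^{t-1}$ sign changes. Each gives a learning rate with zero loss. □

### A.3 Proof of Lemma 4.4

Index the coordinates from $0$. Changing the sign of a coordinate commutes with $K$. Hence $r_{s,i}$ is odd in $y_i$ and even in the other labels. For $i\ne l$, $(C_s)_{il}$ is odd in $y_i$ and $y_l$ and even in the others. The diagonal entries of $C_s$ and the scalar $S_s$ are even in every label. When $y_i=0$, we have $(C_s)_{ii}=\lambda_i$.

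Substitution in (1) now gives, for $i\ge1$,
$$r_{s,i}=y_ip_s(\lambda_i)+O(\delta^3),\qquad(C_s)_{i0}=y_ie_s(\lambda_i)+O(\delta^3),$$
with $p_s,e_s$ as in (5). If $R(\zeta)$ denotes the final scalar residual, then
$$\|r_t\|^2=\big(R(\zeta)+O(\delta^2)\big)^2+\delta^2\sum_iw_ip_t(\lambda_i;\zeta)^2+O(\delta^4),\tag{9}$$
uniformly for bounded $\zeta$ and $w$. Evaluating on $Z\cap D$ proves the upper bound.

For the lower bound, take $\delta\to0$, $w\to w^*$ and points $\zeta\in D$ with $\|r_t\|^2=O(\delta^2)$. The coefficients of $r_t$ are continuous in $y$, and the leading coefficient is nonzero at $\delta=0$ by Proposition 4.2. These points therefore stay bounded. By (9) and $R(0)\neq0$, each accumulation point $\zeta^*$ belongs to $Z\cap D$. Along the corresponding subsequence, the lower limit of $\delta^{-2}\|r_t\|^2$ is at least $\sum_iw_i^*p_t(\lambda_i;\zeta^*)^2$. Since $w$ was allowed to vary, the convergence is uniform on compact sets. □

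### A.4 Proof of Lemma 5.1 and propagation estimates

The region
$$\mathcal E=\{B\ge8,\ \rho^2\ge4B,\ |\rho|\ge2a\}$$
is forward invariant under (3). In this region $\rho^2/2\le\rho\varphi\le3\rho^2/2$, so $\kappa\ge\rho^2/4\ge8$. Writing primes for the next iterate, we obtain $B\le B'\le\rho^4/2$ and $(\rho')^2\ge\rho^6/16\ge4B'$. Since $\rho_v^2\le2B_v$, the orbit avoids $\mathcal E$ up to time $v$.

If $a>1$, the state $\rho_1=a(\zeta-1)$, $B_1=\zeta(1+a^2)$ lies in $\mathcal E$. Hence $a\le1$. For $B\ge8$ we then have
$$B'=B+(B-4)\rho^2-4a\rho\ge B-1.$$
Thus $B_s\ge\zeta/2$ for $s\le t$, and avoiding $\mathcal E$ means $\rho_s^2<4B_s$ for $s\le v$.

Also $B'\le B(1+\rho^2)+1$. For $s<v$ it follows that
$$|\rho_s\kappa_s|=|\rho_{s+1}|\le3\sqrt{B_s}\,(1+|\rho_s|).$$
If $|\rho_s|\le1$, then $|\kappa_s|\ge B_s-3$, so $\rho_s=O(B_s^{-1/2})$. Otherwise $|\kappa_s|\le6\sqrt{B_s}$, so $\rho_s^2=B_s+O(B_s^{1/2})$. The other assertions follow from (3). □

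We record several consequences, valid up to time $v$. A step multiplies $\log B_s$ by one or two, with additive error $O(\zeta^{-1/2})$. After $i$ jumps, therefore,
$$B_s=\big((1+o(1))\zeta\big)^{2^i}.\tag{10}$$
If all steps before $s$ are idle, their multipliers are $-\zeta+O(t)$, and
$$|\rho_s|=(1+o(1))a\zeta^s.\tag{11}$$
In particular, if the first jump is step $\tau$, then
$$\zeta^{\tau+1/2}=(2+o(1))N^{3t/4}.\tag{12}$$

For any orbit and $s<u$, define
$$M_l=\begin{pmatrix}1&-\rho_l\\-\rho_l&1\end{pmatrix},\qquad\binom{G_{u,s}}{H_{u,s}}=M_{u-1}\cdots M_{s+1}\binom{\alpha_s}{\beta_s}.$$
Solving (5) for $(p_u+1,e_u)$ gives
$$p_u=-1-\lambda\sum_{s<u}G_{u,s}p_s,\qquad p_u'(0)=\sum_{s<u}G_{u,s}.\tag{13}$$
If $|G_{u,s}|\le\bar G$ for all $s<u\le h$, where $h\le t$, induction yields
$$|p_u+1|\le(1+\lambda\bar G)^u-1\le e^{t\lambda\bar G}-1\qquad(u\le h,\ \lambda\ge0).\tag{14}$$

Under the hypothesis of Lemma 5.1, both step types satisfy
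$$\alpha_s=O(B_s),\qquad\beta_s=O\big(\sqrt{B_sB_{s+1}}\big),\qquad\|M_s\|_\infty=\big(1+O(\zeta^{-1/2})\big)\sqrt{B_{s+1}/B_s}.$$
The product telescopes, so
$$|G_{u,s}|+|H_{u,s}|=O\big(\sqrt{B_sB_u}\big)\qquad(s<u\le v).\tag{15}$$

Suppose that steps $s,\dots,u-1$ are all idle. Then $\alpha_s\ge B_s/3$ and $\beta_s=O(B_s^{1/2})$. The identities
$$H_{u,s}=\beta_s-\sum_{s<l<u}\rho_lG_{l,s},\qquad G_{u,s}=\alpha_s-\sum_{s<l<u}\rho_lH_{l,s},$$
combined with (15), give in turn
$$H_{u,s}=O(tB_s^{1/2}),\qquad G_{u,s}=\alpha_s+O(t^2)>0.\tag{16}$$

### A.5 Proof of Proposition 5.2

Throughout, $0\le\lambda\le2t^3/N^4$, and the hypothesis reads $|p_t'(0)|\le t^4N^4/2$.

**Small rates.** Suppose $\zeta<N^{2/3}$. As long as $|\rho_l|\le N^{-1}$, recursion (3) gives $0\le B_l\le N^{2/3}+1$ and $|\kappa_l|\le N^{2/3}+3$. The next residual then has absolute value at most
$$a(N^{2/3}+3)^t\le2N^{2/3-t/12}\le N^{-1}.$$
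These bounds therefore hold up to time $t$, and $G_{u,s}=O(N^{2/3})$. By (14), alternative (A) holds with $x=0$.

From now on $\zeta\ge N^{2/3}$, and Lemma 5.1 applies with $v=t$. Idle steps have nonzero multipliers and $\rho_0\ne0$, so there is a jump. Let $j$ be the number of steps after the last jump.

**The last step is idle.** Let $j\ge1$ and $h=t-j$. Then $\rho_s=0$ and $B_s=B_h$ for $s\ge h$. By (5) and (15),
$$p_t=(1-\lambda b)^jp_h,\qquad b=\frac{\zeta+B_h}2=\Big(\frac12+o(1)\Big)B_h,\qquad G_{u,s}=O(B_h^{3/4})\quad(s<u\le h).\tag{17}$$
Hence $p_t'(0)=jb+O(tB_h^{3/4})$, which forces $B_h=O(t^4N^4)$. Now (14) gives $p_h=-1+o(1)$. This is the formula in (B), with $x=2b/N^4$.

If $x\ge1/t$, then $B_h=N^{4+o(1)}$, so (10) allows only one or two jumps. With one jump, $\zeta=N^{2+o(1)}$. Then (12) gives $\tau=(3/8+o(1))t$, so $j>t/2$. With two jumps, (10) gives $x=(1+o(1))\xi(\zeta)$.

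**The last step is the only jump.** By (12), $\zeta=N^{3/4+o(1)}$. Thus $G_{u,s}=O(N^2)$, and (14) gives (A) with $x=0$.

**The last step is one of several jumps.** Let $l$ be the second-last jump, and now put $b=B_l$. Then
$$|\rho_l|\sim b^{1/2},\qquad B_s\sim b^2\quad(l<s<t),\qquad|\rho_{t-1}|\sim b,\qquad B_t\sim b^4,$$
and $\rho_s=O(1/b)$ for $l<s<t-1$. For these idle steps, (16) gives
$$G_{t,s}=G_{t-1,s}-\rho_{t-1}H_{t-1,s}=O(tb^2).$$
Also $G_{t,t-1}=\alpha_{t-1}=O(b^2)$. For $s\le l$, (15) gives $G_{t,s}=O(b^{5/2})$.

We show that the terms with $s\le l$ do not cancel. For $u\ge l$, set
$$(X_u,Y_u)=\sum_{s\le l,\ s<u}(G_{u,s},H_{u,s}).$$
By (15), $Y_l=O(tb)$. A term $G_{l,s}$ is positive if steps $s,\dots,l-1$ are all idle, by (16). Otherwise $B_s=O(b^{1/2})$, and the term is $O(b^{3/4})$. Hence $X_l\ge-O(tb^{3/4})$, and
$$Y_{l+1}=Y_l-\rho_lX_l+\beta_l=-\rho_l(X_l+b/2)+O(tb)$$
has absolute value at least $b^{3/2}/3$.

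For $l<u<t$, (15) gives $X_u=O(tb^{3/2})$. The intervening idle steps thus change $Y$ by only $O(t^2b^{1/2})$. Since $X_t=X_{t-1}-\rho_{t-1}Y_{t-1}$,
$$|p_t'(0)|=|X_t+O(t^2b^2)|\ge b^{5/2}/4.$$

The hypothesis now implies $\lambda b^{5/2}=O(t^7)$. For $u<t$ we have $G_{u,s}=O(b^2)$, so (14) gives $p_u+1=O(t^8b^{-1/2})$. Finally, (13) yields
$$p_t=-1+\lambda p_t'(0)+O(t^{16}b^{-1/2}).$$
The error is $o(1)$ because $b\ge N^{2/3}/2$. This is (A). □

### A.6 Proof of Proposition 5.3

We use one observation twice. If $\rho_v^2\le2B_v$ throughout an interval of values $\zeta\ge N^{2/3}$, then each step before $v$ has the same type throughout that interval. Indeed, $\rho_s$ is continuous in $\zeta$, and Lemma 5.1 excludes $|\rho_s|=1$.

Put $\zeta_-=N\xi_*^{1/4}$ and $\zeta_+=(1+t^{-1/4})\zeta_-$. On $[\zeta_-,\zeta_+]$ we have $a\le1$, and hence $B_s\ge\zeta/2$. Let $\tau$ be the largest integer such that $a\zeta^\tau\le1/N$ at $\zeta_-$. Then $\tau=(3/4+o(1))t$.

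At $\zeta_-$, induction in (3) gives $B_s=\zeta+O(t)$ and $|\rho_s|=(1+o(1))a\zeta^s\le2/N$ for $s\le\tau$. At $\zeta_+$,
$$a\zeta^\tau\ge N^{-3}(1+t^{-1/4})^\tau>N.$$

**First jump.** Suppose $\rho_\tau^2<2B_\tau$ on all of $[\zeta_-,\zeta_+]$. Then all steps before $\tau$ are idle at $\zeta_+$. There $B_\tau=O(N)$, while (11) gives $|\rho_\tau|>N/2$, a contradiction.

Let $\zeta_1$ be the first point where $\rho_\tau^2=2B_\tau$. All steps before $\tau$ are idle on $[\zeta_-,\zeta_1]$. The multiplier $\kappa_\tau$ is negative at $\zeta_-$ and equals $1+B_\tau+a\rho_\tau>0$ at $\zeta_1$. It therefore vanishes at some $\zeta_2\in(\zeta_-,\zeta_1)$. At $\zeta_2$, step $\tau$ is a jump and $\rho_s=0$ for all $s>\tau$.

**Second jump.** Put $v=t-j-1>\tau$. At $\zeta_1$, step $\tau$ is neither idle nor a jump, so Lemma 5.1 implies $\rho_v^2>2B_v$. Let $\zeta_3$ be the first point after $\zeta_2$ where $\rho_v^2=2B_v$. On $[\zeta_2,\zeta_3]$, the only jump before $v$ is step $\tau$.

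The multiplier $\kappa_v$ is negative at $\zeta_2$ and positive at $\zeta_3$. Choose $\zeta_t$ between them where it vanishes. This orbit has exactly two jumps and $\rho_{t-j}=0$. By (10), $B_{t-j}=(1+o(1))\xi_*N^4$. Equations (17) and (14) give the asserted formula. □

### A.7 Proof of Lemma 6.2

In this subsection only, asymptotic notation refers to an auxiliary parameter $Q\to\infty$. Set
$$J=\lfloor20Q/\xi_1\rfloor,\quad j_i=\lfloor10Q/\xi_i\rfloor,\quad\gamma=jx/Q,\quad x_-=\xi_1/4,\quad x_+=8\xi_k.$$

**The background term.** Define
$$\Psi(x,j)=Q\int_0^{4/x_+}e^{-Q\mu}(1-\mu x)^{2j}\,d\mu.$$
For $0\le x\le x_+$ and $1\le j\le J$, the number $\gamma$ is bounded. After the substitution $\mu=u/Q$, the integrand differs from $e^{-(1+2\gamma)u}$ by $o(1)$, uniformly for bounded $u$. Hence, uniformly in this range,
$$\Psi(x,j)\ge\frac1{1+2\gamma}-o(1).\tag{18}$$
When $x=\xi_i$, we have $0\le1-\mu x\le1$ on the integration interval. Dominated convergence gives $\Psi(\xi_i,j_i)\to1/21$.

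For large $Q$ and all $j\ge1$, we also claim that
$$\Psi(x,j)\ge1/14\qquad(x\le0\ \text{ or }\ x\ge x_+).\tag{19}$$
This is clear for $x\le0$. If $x>Q$, the range $2/Q\le\mu\le3/Q$ contributes at least $e^{-2}-e^{-3}>1/14$. If $x_+\le x\le Q$, put $\nu=Q/x\ge1$, so that
$$\Psi(x,j)\ge\nu\int_0^4e^{-\nu v}(1-v)^{2j}\,dv.$$
For $j\le3\nu$, use $1-v\ge e^{-2v}$ on $[0,1/2]$. This range contributes at least $(1-e^{-13/2})/13>1/14$. For $j>3\nu$, the range $[3,4]$ contributes at least $(64/e^4)^\nu>1$. This proves (19).

**Local penalties.** Define $\psi(v)=v^{-1}\log(v-1)$ for $v>2$, and $\psi(v)=0$ for $0<v\le2$. This continuous function has a unique maximizer $v_*$. Indeed, on $(2,\infty)$ its derivative has the sign of $v/(v-1)-\log(v-1)$, which decreases strictly from $2$ to $-\infty$.

Given $x_*>0$, put $\mu=v_*/x_*$. Choose $0<c<\psi(v_*)$ such that $\psi(\mu\xi_i)<c$ whenever $\xi_i\ne x_*$. Choose a compact interval $O(x_*)$, with $x_*$ in its interior, on which $\psi(\mu x)>c$. These choices do not depend on $Q$. For $x>0$, the penalty
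$$\Gamma_{x_*}(x,j):=e^{-20Q\mu c}(1-\mu x)^{2j}$$
satisfies
$$\Gamma_{x_*}(x,j)\le\exp\big(2Q\mu[\gamma\psi(\mu x)-10c]\big),\tag{20}$$
with equality on $O(x_*)$.

Choose $U_i\subset O(\xi_i)$ inside the prescribed neighborhood, with $\xi_i$ in its interior. Cover the compact set $[x_-,x_+]\setminus\bigcup_i\operatorname{int}U_i$ by finitely many intervals $O(x_*)$ with $x_*$ in that set. Let $\mathcal C$ be the set of chosen points $x_*$, and put
$$\Phi_\sigma=\Psi+\sum_{x_*\in\mathcal C}\Gamma_{x_*}+\sum_{i=1}^k\sigma_i\Gamma_{\xi_i}.$$

**Verification.** By compactness and equality in (20), there is $\gamma_0\in(7,10)$ such that each of these penalties tends to infinity uniformly for $x$ in its own interval and $\gamma\ge\gamma_0$. We claim that, in all the situations (a)–(c),
$$\Phi_\sigma\ge\frac1{1+2\gamma_0}-o(1).$$
For $x\notin(0,x_+)$ this follows from (19). For $0<x<x_+$ and $\gamma\le\gamma_0$ it follows from (18). The latter case includes $j=1$, and also $x\le x_-$, where $\gamma\le5$. In the remaining cases, a penalty with coefficient one tends to infinity.

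If $\sigma_i=0$, then (20) shows that every penalty present tends to zero at $(\xi_i,j_i)$. Thus $\Phi_\sigma(\xi_i,j_i)\to1/21$, uniformly in the other coordinates of $\sigma$.

Let $\Lambda$ be the midpoint of $1/21$ and $1/(1+2\gamma_0)$, and let $\varepsilon$ be a quarter of their distance. Properties (a)–(d) hold for a sufficiently large $Q$, which we now fix.

Finally, replace the integral defining $\Psi$ by Gaussian quadrature with $J+1$ nodes. Its nodes and weights are positive, and it is exact for polynomials of degree at most $2J+1$. This makes $\Phi_\sigma$ a finite sum without changing it for $j\le J$. □

### A.8 Proof of Theorem 6.1

Order the intervals from left to right, and choose $\eta_i\in\operatorname{int}I_i$. Apply Lemma 6.2 with $\xi_i=\eta_i^4$ and $U_i\subset\{\eta^4:\eta\in I_i\}$. Everything supplied by that lemma is independent of $t$.

Let $\omega_0,\dots,\omega_t\in(0,1)$ be the roots of $T_{t+1}(2\mu-1)$, where $T_q$ denotes the Chebyshev polynomial of degree $q$. For $\zeta\in Z$, define
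$$F_\sigma(\zeta)=\sum_{l=1}^{m_1}w_l(\sigma)P_\zeta(\mu_l)^2+t^{-2}\sum_{q=0}^tP_\zeta(\omega_q)^2+t^{-6J-3}P_\zeta(t^3)^2.\tag{21}$$

**Comparison on the interpolating set.** We claim that, for all large $t$ and all $\sigma$:

1. If $\sigma_i=0$, some $\zeta\in Z$ with $\xi(\zeta)\in U_i$ has $F_\sigma(\zeta)\le\Lambda-\varepsilon/2$.
2. If $\zeta\in Z$ and either $\xi(\zeta)\notin\bigcup_i\operatorname{int}U_i$, or $\xi(\zeta)\in U_i$ with $\sigma_i=1$, then $F_\sigma(\zeta)\ge\Lambda+\varepsilon/2$.

For claim 1, apply Proposition 5.3 to $(\xi_i,j_i)$. The first term of (21) tends to $\Phi_\sigma(\xi_i,j_i)$ uniformly in $\sigma$. The other two are $O(t^{-1})$ and $O(t^{-3})$. Now use (d).

Suppose claim 2 fails along a sequence $t\to\infty$. We pass to subsequences as needed, and assume $\sigma\to\sigma^*$. Expand $P_\zeta(\mu)=\sum_{q=0}^tb_qT_q(2\mu-1)$. Discrete orthogonality gives
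$$\sum_qP_\zeta(\omega_q)^2\ge\frac{t+1}2\sum_qb_q^2.$$
Since $F_\sigma(\zeta)$ is bounded, $\sum_qb_q^2=O(t)$. Using $|T_q'(-1)|=q^2$ and Cauchy–Schwarz,
$$|P_\zeta'(0)|\le2\sum_qq^2|b_q|=O(t^3).$$
Proposition 5.2 therefore applies. In either alternative, $x$ is bounded because $P_\zeta(\mu_1)$ is bounded. Assume $x\to x^*$.

In alternative (A), the first term of (21) tends to $\Phi_{\sigma^*}(x^*,1)\ge\Lambda+\varepsilon$, a contradiction. In alternative (B) with $jx\to0$, it tends to $\Phi_{\sigma^*}(0,1)$, again a contradiction.

It remains to treat (B) with $jx$ bounded away from zero. Since $j\le t$, we have $t^3x-1\ge t$ for large $t$. Boundedness of the last term of (21) gives $t^{2j}=O(t^{6J+3})$. We may thus take $j$ constant, and then $x^*>0$. That term is now of order $t^{6j-6J-3}$, so $j\le J$.

The second assertion of (B) gives $\xi(\zeta)\to x^*$. The conditions in claim 2 are closed, so (b) or (c) gives $\Phi_{\sigma^*}(x^*,j)\ge\Lambda+\varepsilon$. This is the limit of the first term of (21), the final contradiction.

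**The data.** Fix a large $t$. In (4), use the eigenvalue $2\mu/N^4$ for each node $\mu$ in (21), with the weight it has there. The matrix $K$ is positive definite, has size $m=t+m_1+3$, and depends on neither $\sigma$ nor $\delta$. The sum in Lemma 4.4 is exactly $F_\sigma$.

Define the continuous functions
$$E_i(\sigma)=\delta^{-2}\min\{\|r_t\|^2:\ \zeta\ge0,\ \xi(\zeta)\in U_i\}.$$
By Lemma 4.4 and claims 1 and 2, for every sufficiently small $\delta>0$,
$$E_i<\Lambda-\varepsilon/4\ \text{ on }\{\sigma_i=0\},\qquad E_i>\Lambda+\varepsilon/4\ \text{ on }\{\sigma_i=1\},$$
and, for all $\sigma$,
$$\delta^{-2}\inf\Big\{\|r_t\|^2:\ \zeta\ge0,\ \xi(\zeta)\notin\textstyle\bigcup_i\operatorname{int}U_i\Big\}>\Lambda+\varepsilon/4.\tag{22}$$

**Exact depths.** Given $g$, choose $c>0$ with $c|g_i|\le\varepsilon/4$ for all $i$. The Poincaré–Miranda theorem [7] states that a continuous map $[0,1]^k\to\mathbb R^k$ has a zero if, for each $i$, its $i$th component is nonpositive on $\{\sigma_i=0\}$ and nonnegative on $\{\sigma_i=1\}$. It yields $\sigma$ with
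$$E_i(\sigma)=\Lambda+cg_i\qquad(1\le i\le k).\tag{23}$$

Finally, multiply $K$ by $mN/2$ and $y$ by $\sqrt{mN/2}$. By (2), the new learning rate $\eta$ corresponds to $\zeta=N\eta$, so $\xi(\zeta)=\eta^4$. The loss is multiplied by a positive constant. Since $U_i\subset\{\eta^4:\eta\in I_i\}$, equations (22) and (23) give (7) and (8).

As $\delta\to0$, the labels tend to $y^\circ=\sqrt{mN/2}\,(y_0,0,\dots,0)$, uniformly in $\sigma$. Neither $K$ nor $y^\circ$ depends on $g$. The theorem follows with $m_0=m_1+3$. □
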